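# The Limits of FedDC: Tight Round Complexity of Local Drift Decoupling and Correction in Strongly Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedDC (Gao et al., CVPR 2022) treats data heterogeneity with two devices at once, a local drift variable and a gradient correction. We determine how much this combination can achieve. We consider smooth convex clients whose average is strongly convex with condition number $\kappa$. Gradients are exact, hyper-parameters are constant, and $C$ of $N$ clients are sampled uniformly in each round. For every learning rate, penalty and number of local steps, FedDC asymptotically needs $\Omega(N/C+\sqrt{N\kappa/C})$ rounds per digit of accuracy on some quadratic problem.

We prove three more results for the version that stores its correction as a SCAFFOLD control variate and averages the drift over all clients. First, the lower bound is attained with one local step and no similarity assumption. Second, longer local training can diverge on quadratics where either device alone converges in the mean. Third, with one local step, an extra server momentum term reduces the cost to $O(N/C+\sqrt\kappa+\sqrt{N\kappa}/C)$. For $\kappa>161N$ this matches known general lower bounds, and it requires no round of full participation.

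## 1. Introduction

In federated learning, a server trains one model by averaging updates that clients compute on private data [2]. When the data differ across clients, local training pulls the clients in different directions. SCAFFOLD [3] counters this with a gradient correction, and FedDyn [4] with a penalty whose center is learned.

Gao et al. [1] combine the two ideas in FedDC and report that the combination outperforms both. For $\beta$-smooth convex losses they state a rate of $O(\beta B^2\Gamma/\epsilon)$, where $B$ bounds the gradient dissimilarity and $\Gamma$ is the initial gap. Under strong convexity, their descent inequality would give $O(B^2\kappa\log(1/\epsilon))$ rounds. That is no better than gradient descent, so it leaves open what the second device gains and what it costs.

We answer both questions for smooth convex clients with a strongly convex average, assuming exact gradients, constant hyper-parameters and uniform sampling.

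- **A limit for all hyper-parameters.** No tuning of FedDC needs fewer than $\Omega(N/C+\sqrt{N\kappa/C})$ rounds per digit in the worst case (Theorem 1).
- **The two devices can conflict.** FedDC diverges on a three-dimensional quadratic problem where each device alone converges in the mean. This happens at the penalty, local step count and initial learning rate of the CIFAR experiments in [1] (Theorem 2).
- **The limit is attained.** One local gradient step suffices, under arbitrary heterogeneity (Theorem 3a).
- **A change at the server passes the limit.** With one local step and server momentum, the cost is $O(N/C+\sqrt\kappa+\sqrt{N\kappa}/C)$ (Theorem 3b). For $C=\sqrt N$ and $\kappa\ge N$, this beats every tuning of FedDC by a factor of order $N^{1/4}$.

The description of FedDC in [1] admits more than one reading. Theorem 1 covers the three readings listed in Section 3, including the printed pseudo-code. Theorems 2 and 3 concern the control-variate reading.

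## 2. Related Work

We quote round counts without the factor $\log(1/\epsilon)$. When only the average loss is strongly convex, Dai and Yan [5] prove $O(N/C+\kappa)$ for SCAFFOLD and FedDyn. When every client is strongly convex, $O(N/C+\sqrt{N\kappa/C})$ is known for minibatch Point-SAGA [6], 5GCS [7] and TAMUNA [8]. These three use proximal solves or a number of local steps that grows with $\kappa$.

Several works touch on the mechanisms studied here. Sun et al. [16] observe that a drift variable behaves like momentum. Sun and Tao [17] exhibit an error floor for a primal-dual method with one active client, which is related to our Proposition 1. Sharma et al. [18] show that outer momentum can be unstable under gradient noise, whereas our divergent example needs no noise. *We know of no earlier lower bound or accelerated guarantee for the combination used in FedDC.*

With one local step, FedDC turns out to be an accelerated form of SAGA [9]. RGEM [11] and SSNM [12] reach $O(N+\sqrt{N\kappa})$ with one and two sampled components per iteration, respectively. For minibatch SAGA, Driggs et al. [13] obtain $O(N/C+\sqrt\kappa+N\sqrt\kappa/C^{3/2})$. Theorem 3b improves the last term by a factor $\sqrt{N/C}$. Minibatch Katyusha [10] has the rate of Theorem 3b, but it periodically needs the gradients of all $N$ clients at a common point. Our proof borrows two of its ideas: paying for variance with a Bregman divergence, and giving the anchor a weight of order $1/C$.

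Our lower bound adapts Tannenbaum's gain-margin argument [19], which Ugrinovskii et al. [20] applied to the heavy-ball method. The new step is to evaluate the transfer function at the time scale of client sampling, which produces the factor $\sqrt{N/C}$.

## 3. Local Drift and Gradient Correction

There are $N\ge2$ clients. We write $\mathbb E_i$ for the average over all of them, and the goal is to find $w^*=\arg\min L$, where $L=\mathbb E_iL_i$.

**A1: Smooth convex clients.** Each $L_i$ is convex and has a $\beta$-Lipschitz gradient.

**A2: Strongly convex average.** $L$ is $\mu$-strongly convex, and $\kappa=\beta/\mu>1$.

In round $t$ the server draws a uniform set $C_t$ of $C$ clients, independently of the past. Fix a learning rate $\eta>0$, a penalty $\alpha>0$ and a number $K\ge1$ of local steps. Put
$$p=C/N,\qquad \tau=\eta K .$$
Client $i$ stores a drift $h_i$ and a correction $c_i$, both initially zero. Let $h=\mathbb E_ih_i$ and $c=\mathbb E_ic_i$. A superscript $+$ marks the next round.

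An active client starts at $\theta_i^0=w$ and computes
$$\theta_i^{k+1}=\theta_i^k-\eta\big[\nabla L_i(\theta_i^k)+\alpha(\theta_i^k+h_i-w)+c-c_i\big],\qquad \Delta_i=\theta_i^K-w,\tag{1}$$
$$h_i^+=h_i+\Delta_i,\qquad c_i^+=c_i-c-\Delta_i/\tau .\tag{2}$$
Inactive clients keep their variables. The server sets
$$\Delta=\frac1C\sum_{i\in C_t}\Delta_i,\qquad\theta^+=w+\Delta,\qquad w^+=\theta^++h^+ .\tag{3}$$
It can update $h$ and $c$ from $\Delta$ alone, so each active client uploads one vector.

**Three readings.** Unless stated otherwise, FedDC means (1)–(3), which we call the *control-variate reading*. It maintains $c_i$ as SCAFFOLD does, which implements the gradient difference described in [1, App. B.1]. It averages $h_i$ over all clients, as FedDyn does. To our recollection the released FedDC code makes the same two choices, but no result depends on this.

The *last-update reading* follows [1, Sec. 4.1] and sets $c_i^+=-\Delta_i/\tau$ instead.

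The *printed pseudo-code* is [1, Alg. 1], with its local step read as a descent step. It uses the last-update rule and also averages $h_i^+$ and $c_i^+$ over the active clients only. For $C<N$ it fails to converge in general (Proposition 1 in Appendix A).

**The drift is a look-ahead.** Consider the moving average $x^+=(1-p)x+p\theta^+$ with $x^0=w^0$. Lemma 3 in Appendix B gives
$$h^+=x^+-x,\qquad w=x+\frac NC\,h .$$
So the mean drift is the velocity of $x$, and the server broadcasts $x$ extrapolated by $N/C$ rounds. That is also the typical age of a stored correction. Informally, the look-ahead compensates for staleness when local training is short. Long local training makes the corrections adapt more slowly, and the same look-ahead is then too short.

**D1: Rounds per digit.** For a given instance and starting point, let
$$\operatorname{rate}=\limsup_{t\to\infty}\big(\mathbb E\|w^t-w^*\|^2\big)^{1/(2t)} .$$
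The number of rounds per digit on a class of instances is $1/(1-\sup\operatorname{rate})$, or $\infty$ if the supremum is at least one. A guarantee $\mathbb E\|w^t-w^*\|^2\le Me^{-t/T}$, with any instance-dependent $M$, bounds this number by $2T+1$.

## 4. Main Results

### 4.1 Lower Bound for FedDC

**Theorem 1: Lower bound for all hyper-parameters.** Fix $N\ge2$, $1\le C\le N$ and $0<\mu<\beta$. Consider quadratic clients in dimension at most three whose Hessians lie between $\mu I$ and $\beta I$. For all $\eta,\alpha>0$ and $K\ge1$, and in each of the three readings, FedDC needs at least
$$\max\left\{\frac NC,\ \sqrt{\frac{N\kappa}{40\,C}}\right\}$$
rounds per digit on this class.

The second term comes from a one-parameter family. For $\rho\in[0,1]$, the instance $I_\rho$ has $w^0=e_1\in\mathbb R^3$ and $L_i(w)=\frac12w^\top A_iw$, where
$$A_i=\mu I+(\beta-\mu)n_in_i^\top,\qquad n_i=\Big(\sqrt\rho,\ \sqrt{1-\rho}\cos\tfrac{2\pi i}N,\ \sqrt{1-\rho}\sin\tfrac{2\pi i}N\Big).\tag{4}$$
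These clients share the minimizer $0$ and have identical spectra. They differ only in the direction of high curvature.

### 4.2 Divergence of FedDC

**Theorem 2: Two stable devices can be unstable together.** Fix $N\ge2$ and $1\le C\le N$, and suppose $\eta(\beta+\alpha)\le1$. Assume one of the following:

- **(a)** $\tau\beta>2$, and $\alpha,\mu$ are sufficiently small in terms of $\eta,K,\beta,p$;
- **(b)** $\tau\beta\ge20$, $\tau\alpha\le1/20$ and $\tau\mu\le p/1000$.

Then on some $I_\rho$ the iterates of (1)–(3) satisfy $\limsup_t\|\mathbb Ew^t\|^{1/t}>1$.

In contrast, $\mathbb Ew^t\to0$ geometrically on every $I_\rho$ if we remove the gradient correction ($c_i\equiv0$), or if we remove the drift ($h_i\equiv0$ and $\alpha=0$).

For $C=N$ the iterates are deterministic. The 100-client CIFAR experiments of [1] use $K=50$, $\alpha=0.01$ and an initial $\eta=0.1$. If these values are held constant, case (b) applies with $\beta=4$ and $\mu\le p/5000$.

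### 4.3 Convergence of FedDC

We allow one more term at the server. With $\theta^0=w^0$, replace the last update in (3) by
$$w^+=\theta^++h^++m(\theta^+-\theta).\tag{5}$$

**Theorem 3: Matching and improved upper bounds.** Assume A1 and A2, and run (1)–(3) with the server update (5) in one of two settings:

- **(a)** $m=0$, which is FedDC itself, and any $K\ge1$;
- **(b)** $m=(1-1/C)(1-C/N)$ and $K=1$.

Let $\tau\beta\le1/100$ and $\tau\alpha\le1/100$. Define
$$\sigma=\eta\sum_{k<K}(1-\eta\alpha)^k,\qquad r=\frac12\min\Big\{p\sigma\alpha,\ \frac{\mu}{(1-m)\alpha}\Big\}.$$
Then for all $t\ge1$,
$$\mathbb E\|w^t-w^*\|^2\le\frac{23\Lambda}{p\mu}\Big(1+\frac r2\Big)^{-t},\qquad \Lambda=L(w^0)-L(w^*)+\frac1\beta\,\mathbb E_i\|\nabla L_i(w^0)\|^2 .$$
With $\tau=1/(100\beta)$ and $\alpha=\min\{\beta,\sqrt{\beta\mu/(p(1-m))}\}$, the number of rounds per digit is
$$O\Big(\frac NC+\sqrt{\frac{N\kappa}C}\Big)\ \text{ in (a)},\qquad O\Big(\frac NC+\sqrt\kappa+\frac{\sqrt{N\kappa}}C\Big)\ \text{ in (b)}.$$

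Theorems 1 and 2 are proved in Appendix A, and Theorem 3 in Appendix B.

### 4.4 Discussion

Theorems 1 and 3a show that optimally tuned FedDC takes $\Theta(N/C+\sqrt{N\kappa/C})$ rounds per digit. In the worst case, additional local steps can therefore save only a constant factor. Theorem 2 shows that the condition $\tau\beta=O(1)$ cannot be dropped from Theorem 3a.

Theorem 3b reaches the general limits for ill-conditioned problems. Woodworth and Srebro [14, Thm. 8] treat $\kappa>161N$, initial gap $\Gamma>60\epsilon\sqrt{\kappa/N}$ and sufficiently high dimension. They show that any randomized method needs
$$\Omega\Big(N+\sqrt{N\kappa}\,\log\big(\tfrac\Gamma\epsilon\sqrt{N/\kappa}\big)\Big)$$
gradient or proximal queries to reach expected gap $\epsilon$. With $C$ queries per round, this matches Theorem 3b for $C\le\sqrt N$ as $\epsilon\to0$. For larger $C$ and the same $\kappa$, our bound is $O(\sqrt\kappa)$. Methods satisfying the span condition of Arjevani and Shamir [15] need that many rounds even with full participation.

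## 5. Conclusion

On smooth convex clients with a strongly convex average, the control-variate form of FedDC is an accelerated method whose best worst-case rate is reached with one local step. Long local training can turn its two corrections against each other. With one local step, server momentum closes the remaining gap to the general lower bounds when $\kappa>161N$. Our results assume exact gradients, uniform sampling and constant hyper-parameters, and they give no upper bound for non-convex losses.

## References

[1] L. Gao, H. Fu, L. Li, Y. Chen, M. Xu, C.-Z. Xu. FedDC: Federated learning with non-IID data via local drift decoupling and correction. CVPR, 2022.

[2] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[4] D. A. E. Acar et al. Federated learning based on dynamic regularization. ICLR, 2021.

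[5] S. Dai, M. Yan. Federated optimization under averaged strong convexity assumption. arXiv:2611.39302.

[6] L. Condat, P. Richtárik. A simple linear convergence analysis of the Point-SAGA algorithm. Preprint, 2024.

[7] M. Grudzień, G. Malinovsky, P. Richtárik. Can 5th generation local training methods support client sampling? Yes! AISTATS, 2023.

[8] L. Condat, I. Agarský, G. Malinovsky, P. Richtárik. TAMUNA: Doubly accelerated distributed optimization with local training, compression, and partial participation. Preprint, 2023.

[9] A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.

[10] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. JMLR, 2018.

[11] G. Lan, Y. Zhou. Random gradient extrapolation for distributed and stochastic optimization. SIAM J. Optim., 2018.

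[12] K. Zhou et al. Direct acceleration of SAGA using sampled negative momentum. AISTATS, 2019.

[13] D. Driggs, M. J. Ehrhardt, C.-B. Schönlieb. Accelerating variance-reduced stochastic gradient methods. arXiv:1910.09494.

[14] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[15] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[16] Y. Sun, L. Shen, T. Huang, L. Ding, D. Tao. FedSpeed: Larger local interval, less communication round, and higher generalization accuracy. ICLR, 2023.

[17] Y. Sun, D. Tao. A consistency principle for federated learning. arXiv:2611.39510.

[18] N. Sharma et al. Understanding stability of outer Nesterov momentum on stochastic pseudo-gradients. arXiv:2610.22623.

[19] A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. Int. J. Control, 1980.

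[20] V. Ugrinovskii, I. R. Petersen, I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. Automatica, 2023.

[21] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

## A. Appendix: Lower Bound and Divergence Proofs

In both appendices, (1) defines $\theta_i^k$ and $\Delta_i$ for every client, active or not. These quantities are determined before $C_t$ is drawn. Other notation is local to each appendix.

### A.1 The Mean Dynamics

For a function $\phi$ on $\{\mu,\beta\}$, write $\langle\phi\rangle=\rho\phi(\beta)+(1-\rho)\phi(\mu)$. Since $\mathbb E_in_i=\sqrt\rho\,e_1$, the instance $I_\rho$ satisfies
$$\mathbb E_i\,\phi(A_i)\,e_1=\langle\phi\rangle e_1 .\tag{6}$$
Unrolling (1) gives
$$\Delta_i=-S(A_i)(A_iw+\alpha h_i+c-c_i),\qquad S(\lambda)=\eta\sum_{k<K}\big(1-\eta(\lambda+\alpha)\big)^k.\tag{7}$$
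If $S(\mu)=0$ or $S(\beta)=0$, the iterate never moves on $I_0$ or $I_1$ respectively, and Theorem 1 holds. This cannot occur under the hypotheses of Theorem 2. We may therefore set $D_\lambda=1/S(\lambda)$ for $\lambda\in\{\mu,\beta\}$.

The expected state obeys a linear recursion. For a sequence $x^t$ and large $|z|$, define $\hat x=\sum_{t\ge0}\mathbb E[x^t]z^{-t}$. We use the variables $z$ and $s$ interchangeably, where
$$z=1+ps .$$
Each client is active with probability $p$, so
$$\hat h_i=\hat\Delta_i/s,\qquad \hat c-\hat c_i=\xi\,(\hat\Delta_i-\hat\Delta)/s,\qquad ps\,\hat w=ze_1+(1+z/s)\hat\Delta ,\tag{8}$$
with $\hat\Delta=\mathbb E_i\hat\Delta_i$. Here $\xi=1/\tau$ in the control-variate reading and $\xi=s/(\tau(1+s))$ in the last-update reading. Without the gradient correction, $\xi=0$.

Define
$$a_\lambda=sD_\lambda+\alpha,\qquad Q_\lambda=ps\,a_\lambda+(s+z)\lambda,\qquad T_\lambda=\frac{Q_\lambda}{a_\lambda+\xi},\qquad R=\frac{T_\beta}{T_\mu}.$$
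By (7) and (8),
$$(a_{A_i}+\xi)\hat\Delta_i=-sA_i\hat w+\xi\hat\Delta .$$
Solve for $\hat\Delta_i$, average over $i$, and eliminate $\hat\Delta$ with the last equation in (8). This gives
$$\mathbb E_i[T_{A_i}]\,\hat w=z\,\mathbb E_i\big[a_{A_i}(a_{A_i}+\xi)^{-1}\big]e_1 .$$
The matrix on the left is invertible for large $|z|$, because $T_\lambda\sim ps$. By (6),
$$\hat w=z\,\frac{\langle a/(a+\xi)\rangle}{\langle T\rangle}\,e_1 .\tag{9}$$
The function $R$ is rational with real coefficients and does not depend on $\rho$. It equals $\kappa$ at $z=1$.

**Lemma 1: A necessary condition for stability.** Let $\gamma>0$, and suppose that $\limsup_t\|\mathbb Ew^t\|^{1/t}\le\gamma$ on every $I_\rho$. Then
$$\Big(\frac{z-\gamma}{z+\gamma}\Big)^2R$$
is positive and nondecreasing on the real interval $z>\gamma$.

**Proof.** By hypothesis, (9) has no pole in $|z|>\gamma$ for any $\rho$. We claim that $R$ omits $(-\infty,0]\cup\{\infty\}$ on $\Omega=\{|z|>\gamma\}\cup\{\infty\}$.

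Suppose not. Then $R$ is non-constant, so it is an open map of the Riemann sphere. It therefore takes finite negative values at infinitely many points of $\Omega$. Choose such a finite point that is neither a zero nor a pole of
$$s+z,\qquad a_\mu+\xi,\qquad a_\beta+\xi,\qquad \mu a_\beta-\beta a_\mu .$$
This is possible because each of these rational functions is nonzero at $s=0$.

At the chosen point, $\rho=1/(1-R)\in(0,1)$ gives $\langle T\rangle=0$. Since (9) has no pole there, $\langle a/(a+\xi)\rangle=0$. The definition of $T$ then gives $\langle\lambda/(a+\xi)\rangle=0$. These are two homogeneous linear equations for the nonzero vector
$$\Big(\frac{\rho}{a_\beta+\xi},\ \frac{1-\rho}{a_\mu+\xi}\Big).$$
Their determinant is $\mu a_\beta-\beta a_\mu\ne0$, which is a contradiction. The claim follows.

The principal root $\sqrt R$ thus has positive real part on $\Omega$. As a function of $x=\gamma/z$, this real part is positive and harmonic in the unit disk, so it is a mixture of Poisson kernels. For each angle $\varphi$,
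$$\frac{1-x}{1+x}\cdot\frac{1-x^2}{1-2x\cos\varphi+x^2}=\frac{(1-x)^2}{(1-x)^2+2x(1-\cos\varphi)}$$
is nonincreasing on $(0,1)$. Finally, $R$ is real, hence positive, for real $z>\gamma$. ∎

### A.2 The Lower Bound

**Proof for Theorem 1.** We first treat the control-variate and last-update readings. Let $\gamma_0$ be the supremum of the rate over the class. We may assume $\gamma_0<1$.

*Step 1: sampling.* Take $L_1(w)=\frac\mu2(w-N)^2$, take $L_i(w)=\frac\mu2w^2$ for $i>1$, and start at $w^0=0$. Then $w^*=1$, and the whole state stays zero until client 1 is sampled. Hence $\mathbb E|w^t-w^*|^2\ge(1-p)^t$, and so
$$1-\gamma_0\le1-\sqrt{1-p}\le p .\tag{10}$$

*Step 2: the local response is bounded.* On $I_0$ and $I_1$, formula (9) reads $\hat w=(za_\lambda/Q_\lambda)e_1$, with $\lambda=\mu$ and $\lambda=\beta$ respectively. A common zero of $a_\lambda$ and $Q_\lambda$ must have $s+z=0$, that is, $z=1/(1+p)$. Since $\gamma_0<1$, both roots of the real quadratic
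$$Q_\lambda=\frac{D_\lambda}p(z-1)^2+\alpha(z-1)+\lambda\Big(\frac{z-1}p+z\Big)$$
lie in the open unit disk. It is positive at $z=1$, so it is also positive at $z=-1$. This gives
$$4D_\lambda>(2+p)\lambda>0 .\tag{11}$$

We also have $1/\tau\le D_\mu+\alpha+\mu$. Indeed, if $\eta(\mu+\alpha)\le2$ then $0<S(\mu)\le\tau$. Otherwise $1/\tau\le1/\eta<\mu+\alpha$.

*Step 3: evaluate at $z=1+p$.* Here $s=1$ and $0\le\xi\le1/\tau$, and
$$T_\lambda=\frac{p(D_\lambda+\alpha)+(2+p)\lambda}{D_\lambda+\alpha+\xi}.$$
By Step 2, $T_\beta\le p+4\le5$ and $T_\mu\ge p/2$. So $R\le10/p$ at this point.

Take $\gamma\in(\gamma_0,1)$ and apply Lemma 1 at $z=1$ and $z=1+p$:
$$\Big(\frac{1-\gamma}{1+\gamma}\Big)^2\kappa\le\Big(\frac{1+p-\gamma}{1+p+\gamma}\Big)^2\frac{10}p\le\Big(\frac{2p}{1+\gamma}\Big)^2\frac{10}p .$$
The last step uses (10). Letting $\gamma\downarrow\gamma_0$ gives $1-\gamma_0\le\sqrt{40p/\kappa}$. Together with (10), this is the stated bound.

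For $C=N$ the printed pseudo-code equals the last-update reading. For $C<N$ it is covered by the next proposition. ∎

**Proposition 1: The printed pseudo-code.** Let $C<N$ and $L_i(w)=\frac\mu2(w-b_i)^2$, where $\sum_ib_i=0$ and $b_1\ne0$. Start at $w^0=1$. For all $\eta,\alpha,K$, the printed pseudo-code fails to converge in mean square to $w^*=0$.

**Proof.** We have
$$\Delta_i=-S(\mu)\big[\mu(w-b_i)+\alpha h_i+c-c_i\big].$$
If $S(\mu)=0$, the iterate never moves. Otherwise suppose $w^t\to0$, with all limits taken in $L^2$.

The point $w^+$ is the mean over $C_t$ of $M_i=w+h_i+2\Delta_i$. With $\bar M=\mathbb E_iM_i$, its conditional second moment is
$$\bar M^2+\frac{N-C}{C(N-1)}\,\mathbb E_i(M_i-\bar M)^2 .$$
So every $M_i\to0$, which means $\Delta_i+h_i/2\to0$. It follows that
$$\|h_i^+\|_{L^2}\le\sqrt{1-3p/4}\,\|h_i\|_{L^2}+o(1).$$
Hence $h_i\to0$ and $\Delta_i\to0$, and the last-update rule gives $c_i\to0$ and $c\to0$. The formula for $\Delta_1$ now yields $S(\mu)\mu b_1=0$, a contradiction. ∎

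### A.3 The Divergent Example

**Proof for Theorem 2.** Multiplying the losses and $\alpha$ by $\tau$, and dividing $\eta$ by $\tau$, leaves $w^t$ unchanged. So we may assume $\tau=1$. For $y=\lambda+\alpha$ we have $0\le(1-\eta y)^K\le e^{-y}\le1/(1+y)$. Together with $S\le\tau$, this gives
$$\max\{1,\lambda+\alpha\}\le D_\lambda\le1+\lambda+\alpha .\tag{12}$$

By Lemma 1 with $\gamma=1$, divergence on some $I_\rho$ follows if
$$H(s)=\Big(\frac s{2+ps}\Big)^2R=\frac{Q_\beta}{(2+ps)^2}\cdot\frac1{a_\beta+1}\cdot\frac{s^2(a_\mu+1)}{Q_\mu}$$
satisfies $H(s_1)>H(s_2)$ for some $0<s_1<s_2$.

*Case (a).* As $\alpha,\mu\to0$, we have $D_\mu\to1$ and $D_\beta\to D\ge\beta>2$. For each $s>0$, $H(s)$ tends to
$$H_0(s)=\frac{(1+s)\big(pDs^2+\beta(1+(1+p)s)\big)}{p\,(1+Ds)(2+ps)^2}.$$
The logarithmic derivative of $H_0$ at zero is $1+(1+p)-D-p=2-D<0$. So $H_0(s_1)>H_0(s_2)$ for some $0<s_1<s_2$. The inequality persists for $H$ when $\alpha$ and $\mu$ are small.

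*Case (b).* We compare the three factors of $H$ at $s=1/2$ and $s=1/10$, using (12).

1. At $s=1/2$ we have $Q_\beta\le\beta(1.5+0.77p)\le1.52\beta(1+p/4)^2$. At $s=1/10$ we have $Q_\beta\ge\beta(1.1+0.1p)\ge1.08\beta(1+p/20)^2$. The ratio of the first factors is at most $1.41$.
2. The ratio of the second factors is $(0.1D_\beta+\alpha+1)/(0.5D_\beta+\alpha+1)\le3.05/11.05<0.28$.
3. At $s=1/2$ we have $a_\mu\ge1/2$ and $Q_\mu\ge pa_\mu/2$, so the third factor is at most $1.5/p$. At $s=1/10$ we have $a_\mu\le0.156$ and $Q_\mu\le0.1p(a_\mu+0.012)$, so it is at least $0.688/p$. The ratio is at most $2.2$.

Thus $H(1/2)/H(1/10)\le1.41\cdot0.28\cdot2.2<1$.

*The drift alone.* Set $\xi=0$, $\ell_\lambda=\lambda/D_\lambda$ and $\zeta_\lambda=1-p\alpha/D_\lambda$. By (12), $0<\ell_\lambda\le\zeta_\lambda<1$. The poles of (9) are zeros of
$$\langle T\rangle=z-1+\big((1+p)z-1\big)\Big\langle\frac{\ell}{z-\zeta}\Big\rangle .$$
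This is positive for real $z\ge1$. It is negative for real $z=-y\le-1$, because
$$(1+y)(\zeta+y)\ge2\ell(1+y)>\ell\big(1+(1+p)y\big).$$

Now let $z$ be a non-real zero. Writing $1/(z-\zeta)=(\bar z-\zeta)/|z-\zeta|^2$ shows that $\langle\ell/(z-\zeta)\rangle=\ell'/(z-\zeta')$ for some $\ell'>0$ and $\zeta'\in(0,1)$. Then $z$ and $\bar z$ are the two roots of $(x-1)(x-\zeta')+\ell'((1+p)x-1)$. Hence $|z|^2=\zeta'-\ell'<1$. So all poles lie in the open unit disk.

*The gradient correction alone.* Now $\alpha=0$, and the last equation in (8) becomes $ps\hat w=ze_1+\hat\Delta$. The same elimination gives
$$\hat w=z\,\frac{\langle1/(z-\zeta)\rangle}{\langle(z-1+\ell)/(z-\zeta)\rangle}\,e_1,\qquad \ell_\lambda=\frac\lambda{D_\lambda}\in(0,1],\quad\zeta_\lambda=1-\frac p{D_\lambda}\in[0,1).$$
The quotient $(z-1+\ell)/(z-\zeta)$ has positive real part outside the closed disk whose diameter joins $1-\ell$ to $\zeta$. That disk lies in $|z|<1$, so again all poles lie in the open unit disk. ∎

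## B. Appendix: Convergence Proof

Translate so that $w^*=0$ and $L(0)=0$. Then $L(x)\ge\frac\mu2\|x\|^2$. Let $\mathbb E_t$ denote expectation over $C_t$ given the past.

Put $\vartheta=1$ in setting (a) and $\vartheta=1/C$ in setting (b). In both settings,
$$m=(1-\vartheta)(1-p),\qquad \frac1C\le\vartheta\le1 .$$
As in (12), $1/\tau\le1/\sigma\le1/\tau+\alpha$. In particular, $\sigma\beta\le0.01$, $\sigma\alpha\le0.01$ and $r\le p/200$.

### B.1 One Round as a SAGA Step

Define
$$u_i=c_i-\alpha h_i,\qquad\omega_k=\frac{\eta(1-\eta\alpha)^{K-1-k}}\sigma,\qquad G_i=\sum_{k<K}\omega_k\nabla L_i(\theta_i^k),\qquad G=\mathbb E_iG_i .$$
The weights $\omega_k$ are positive and sum to one. Also define
$$V=\mathbb E_i\|G_i-u_i\|^2,\qquad Y=\mathbb E_t\|\Delta\|^2,\qquad Z=\mathbb E_t\mathbb E_i\sum_{k<K}\omega_k\|\theta^+-\theta_i^k\|^2 .$$

**Lemma 2: The local phase.**

1. $\Delta=-\sigma(g+\alpha h)$, where $\mathbb E_tg=G$ and $\mathbb E_t\|g-G\|^2\le\vartheta V$.
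2. An active client has $u_i^+=G_i-\alpha'\Delta_i$, for a constant $\alpha'\in[0,\alpha]$.
3. $\mathbb E_i\|\Delta_i\|^2\le Y+\sigma^2V$ and $Z\le4Y+2\vartheta\sigma^2V$.

**Proof.** Unrolling (1) gives $\Delta_i=-\sigma(G_i-u_i+c)$, and $c=\mathbb E_iu_i+\alpha h$. So part 1 holds with
$$g=\mathbb E_iu_i+\frac1C\sum_{i\in C_t}(G_i-u_i),$$
whose variance is at most $V/C$.

By (2), $u_i^+=u_i-c-(1/\tau+\alpha)\Delta_i$. Since $u_i-c=G_i+\Delta_i/\sigma$, part 2 holds with $\alpha'=1/\tau+\alpha-1/\sigma$.

The vectors $\Delta_i$ have mean $\mathbb E_t\Delta$ and variance at most $\sigma^2V$ across clients. This is the first claim of part 3. In setting (b) we have $Z=Y$, so the second claim holds.

In setting (a), the increments $d_k=\theta_i^{k+1}-\theta_i^k$ satisfy $\|d_{k+1}-d_k\|\le\eta(\beta+\alpha)\|d_k\|$. Hence $\|d_k-d_0\|\le(e^{1/50}-1)\|d_0\|$ for $k<K$, and all inner products $\langle d_j,d_k\rangle$ are nonnegative. It follows that $\|\theta_i^k-w\|\le\|\Delta_i\|$. Therefore $Z\le2Y+2\mathbb E_i\|\Delta_i\|^2\le4Y+2\sigma^2V$. ∎

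### B.2 The Drift as a Moving Average

We record past averages in a probability measure $\pi$ and two related measures:
$$\pi^0=\delta_{w^0},\qquad\pi^+=(1-p)\pi+p\,\delta_{\theta^+},$$
$$\chi_0=(1-\vartheta)\delta_\theta+\vartheta\pi,\qquad\nu=(1-\vartheta)\delta_\theta+\frac\vartheta p\,\pi .$$
The algorithm does not store them. The measure $\chi_0$ has mass one, $\nu$ has mass $W=(1-m)/p$, and
$$\chi_0\le\nu,\qquad\nu^+-\nu=\delta_{\theta^+}-\chi_0 .\tag{13}$$
Set
$$y=\int x\,d\chi_0,\qquad X=\int x\,d\nu,\qquad F=\int L\,d\nu,\qquad v=h/p .$$
By Cauchy–Schwarz,
$$\|X\|^2\le2WF/\mu .\tag{14}$$

**Lemma 3: The drift identity.** In every round, $v=w-y$ and $v^+=v+\Delta=\theta^+-y=X^+-X$.

**Proof.** The first identity holds initially. Suppose it holds in the current round. Since $h^+=h+p\Delta$, we get $v^+=v+\Delta=\theta^+-y$, which equals $X^+-X$ by (13). The definitions give
$$y^+=(m+p)\theta^++(1-p)y-m\theta,\qquad w^+=(1+m)\theta^+-m\theta+p(\theta^+-y).$$
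Subtracting gives $w^+-y^+=\theta^+-y=v^+$. ∎

### B.3 The Potential

Define
$$a=p\sigma\alpha\le0.01,\qquad\tilde\sigma=\frac\sigma{1-a},\qquad\psi=v+rX,\qquad H=\frac{\|\psi\|^2}{2\tilde\sigma},$$
$$b_i=\int\nabla L_i\,d\pi,\qquad U=\mathbb E_i\|u_i-b_i\|^2,\qquad J=\mathbb E_i\|G_i-b_i\|^2 .$$
Comparing $u_i$ with $b_i$ lets all clients share the measure $\pi$, although they were last active at different times. The potential is
$$\Psi=F+H+\frac{5\vartheta\sigma}p\,U .$$

**Proof for Theorem 3.** We show that $(1+r/2)\,\mathbb E_t\Psi^+\le\Psi$.

*Step 1: the momentum term.* By Lemmas 2 and 3, $\Delta=-\sigma g-a(v^+-\Delta)$. Hence
$$\psi^+-\psi=\Delta+rv^+=-\tilde\sigma g-qv^+,\qquad q=p\alpha\tilde\sigma-r\ge r .$$
Use $\|\psi^+\|^2-\|\psi\|^2=2\langle\psi^+-\psi,\psi^+\rangle-\|\psi^+-\psi\|^2$ together with $\psi^+-v^+=rX^+$:
$$\|\psi^+\|^2-\|\psi\|^2=-2\tilde\sigma\langle g,\psi^+\rangle-q\big(\|\psi^+\|^2+\|v^+\|^2-r^2\|X^+\|^2\big)-\|\Delta+rv^+\|^2 .$$
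Cauchy–Schwarz gives $\|\Delta\|^2\le(1+r)(\|\Delta+rv^+\|^2+r\|v^+\|^2)$. By (14) and the definition of $r$,
$$qr^2\|X^+\|^2\le\frac{2\tilde\sigma r^2(1-m)\alpha}\mu\,F^+\le\tilde\sigma rF^+ .$$
Divide by $2\tilde\sigma$ and use $(1-a)/(2(1+r))\ge0.49$:
$$(1+r)H^+-H\le-\langle g,\psi^+\rangle+\frac r2F^+-\frac{0.49}\sigma\|\Delta\|^2 .\tag{15}$$

*Step 2: the loss term.* Consider the measure
$$\chi=(1+r)\chi_0-r\nu+rW\delta_0=(1-\vartheta)\delta_\theta+\vartheta\Big(1+r-\frac rp\Big)\pi+rW\delta_0 .$$
It is determined by the past, has mass $1+r$, and satisfies $\chi\ge0.99\,\vartheta\pi$. By (13), Lemma 3 and $L(0)=0$,
$$(1+r)F^+-F=\int\big(L(\theta^+)-L(x)\big)\,d\chi,\qquad\psi^+=(1+r)X^+-X=\int(\theta^+-x)\,d\chi .\tag{16}$$
The standard inequalities for smooth convex functions [21, Thm. 2.1.5] give
$$L_i(\theta^+)-L_i(x)\le\langle\nabla L_i(\theta_i^k),\theta^+-x\rangle+\frac\beta2\|\theta^+-\theta_i^k\|^2-\frac1{2\beta}\|\nabla L_i(x)-\nabla L_i(\theta_i^k)\|^2 .$$
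Average with weights $\omega_k/N$ and integrate against $\chi$. In the last term, use $\chi\ge0.99\vartheta\pi$, Jensen's inequality and $1/\beta\ge100\sigma$. We obtain
$$\mathbb E_t\big[(1+r)F^+\big]-F\le\mathbb E_t\langle G,\psi^+\rangle+0.51\beta Z-49\vartheta\sigma J .\tag{17}$$

By (16), $\psi^+$ equals $-(1+r)\sigma g$ plus a vector determined by the past. Therefore
$$\mathbb E_t\langle G-g,\psi^+\rangle=(1+r)\sigma\,\mathbb E_t\|g-G\|^2\le1.01\,\vartheta\sigma V .$$
Lemma 2 also gives $0.51\beta Z\le0.03Y/\sigma+0.02\vartheta\sigma V$. Adding (15) and (17),
$$\Big(1+\frac r2\Big)\mathbb E_t[F^++H^+]-(F+H)\le-0.46\,\frac Y\sigma+\vartheta\sigma(1.03V-49J).\tag{18}$$

*Step 3: the stored corrections.* Since $b_i^+=b_i+p(\nabla L_i(\theta^+)-b_i)$, convexity of the squared norm gives
$$\|u_i^+-b_i^+\|^2\le\frac{\|u_i^+-b_i\|^2}{1-p/2}+2p\,\|\nabla L_i(\theta^+)-b_i\|^2 .$$
By Lemma 2 and smoothness,
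$$\mathbb E_t\mathbb E_i\|u_i^+-b_i\|^2\le(1-p)U+2pJ+2p\alpha^2(Y+\sigma^2V),$$
$$\mathbb E_t\mathbb E_i\|\nabla L_i(\theta^+)-b_i\|^2\le2J+2\beta^2Z .$$
Now use $(1-p)/(1-p/2)\le1-p/2$ and $1/(1-p/2)\le2$. With the bounds on $Z$, $\sigma\alpha$ and $\sigma\beta$, this yields
$$\mathbb E_tU^+\le\Big(1-\frac p2\Big)U+8pJ+0.002\,p\Big(\frac Y{\sigma^2}+V\Big).$$
Since $r\le p/200$,
$$\frac{5\vartheta\sigma}p\Big[\Big(1+\frac r2\Big)\mathbb E_tU^+-U\Big]\le0.02\,\frac Y\sigma+\vartheta\sigma(0.02V-2.45U+41J).\tag{19}$$

*Step 4: contraction.* Add (18) and (19), and use $V\le2U+2J$:
$$\Big(1+\frac r2\Big)\mathbb E_t\Psi^+-\Psi\le-0.44\,\frac Y\sigma+\vartheta\sigma(1.05V-2.45U-8J)\le0 .$$

*Step 5: from the potential to the iterate.* Initially $F^0=WL(w^0)\le L(w^0)/p$ and $U^0=\mathbb E_i\|\nabla L_i(w^0)\|^2$. The definition of $r$ gives $r^2\le\sigma\mu/(4W)$, so $H^0\le F^0/4$ by (14). Thus $\Psi^0\le5\Lambda/(4p)$.

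For $t\ge1$, Lemma 3 gives $w^t=y^t+\theta^t-y^{t-1}$. By (13), $\nu$ dominates both $\chi_0$ and $\delta_\theta$. So $\|y\|^2$ and $\|\theta\|^2$ are each at most $2F/\mu$, and
$$\mathbb E\|w^t\|^2\le\frac6\mu\big(2\,\mathbb EF^t+\mathbb EF^{t-1}\big)\le\frac{23\Lambda}{p\mu}\Big(1+\frac r2\Big)^{-t}.$$

Finally, the stated tuning has $\alpha\le\beta$ and $\sigma\ge1/(101\beta)$. Therefore
$$\frac1r\le202\max\Big\{\frac1p,\ \sqrt{W\kappa}\Big\}.$$
In setting (a), $W=N/C$. In setting (b), $W=1-1/C+N/C^2\le1+N/C^2$. These give the two stated complexities. ∎
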